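\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{as}{Assumption}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}
\title{The minimal extinction probability of discrete-time controlled branching processes: limits of finite reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:}
Consider a controlled branching process whose admissible actions are the same at all population sizes $i\ge m$. In continuous time, Li and Li proved that one fixed action is optimal at all sizes above $m$, so that the minimal extinction probability is found from at most $m$ equations. We show that this reduction does not extend to non-overlapping generations. Under mild nondegeneracy conditions, and if no offspring generating function is an iterate of another, an eventually constant optimal policy exists if and only if the action with the smallest extinction probability is unique. We then give a model with rational data, $m=2$, two actions above size one and at most two children per individual. In this model every stationary policy that is periodic above size $N$, with period at most $N$, has worst-case relative error at least $c/(\log N)^2$, and this order is attained for infinitely many $N$. Even when the best action is unique, the size from which it is optimal can be exponential in the bit length of the data.

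\medskip
\noindent{\bf Key Words.} Controlled branching processes; Minimal extinction probability; Optimal policy; Aperiodicity; Truncation error.

\medskip
\noindent{\bf Mathematics Subject Classification.} 60J80, 90C40

\section{Introduction}

This paper studies the minimal extinction probability $ep_i^*$ of a controlled branching process (CBP) started from $i$ individuals. A controller observes the population size $i$ and picks an action from a finite set $A(i)$, which fixes the offspring law of every individual. We assume that $A(i)=\bar A$ for all $i\ge m$. Let $\rho(a)$ be the extinction probability from one individual when $a$ is always used. Let $\rho_*$ be the minimum of $\rho(a)$ over $\bar A$, and let $A_*$ be the set of minimizers.

Our starting point is the work of Li and Li \cite{LL} on continuous-time CBPs. They prove that any one action of $A_*$ may be used at all sizes above $m$, and that $ep_i^*=\rho_*^{i-m}ep_m^*$ for $i\ge m$. The countable optimality equation therefore reduces to at most $m$ equations, and policy iteration terminates. In their model only one individual reproduces at a time, whereas in the classical discrete-time model all individuals reproduce together. For $m=1$ this makes no difference, and even many separately controlled types lead to a finite system of equations \cite{ESY}. We ask how much of the reduction survives in discrete time when $m\ge2$, and obtain three answers.
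\begin{itemize}
\item Under the nondegeneracy conditions of Assumption \ref{as}, $ep_i^*$ is never eventually a constant multiple of $\rho_*^i$. An action $a$ can be optimal at all large sizes only if every generating function in $A_*$ is an iterate of that of $a$ (Theorem \ref{th31}). For subcritical laws and a target set not containing $0$, there is a similar obstruction that needs no coincidence between parameters (Theorem \ref{th32}).
\item Raising the threshold from $m$ to $N$ may help very little. In a model with binary splitting, all stationary policies with threshold and period at most $N$ have worst-case relative error at least $c/(\log N)^2$. This order is attained for infinitely many $N$ (Theorem \ref{th42}).
\item If $A_*$ is a singleton, a finite threshold exists under Assumption \ref{as}, but it can be exponential in the bit length of the data (Theorem \ref{th43}).
\end{itemize}

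The closest negative results concern solvency games, which are controlled random walks with state-independent steps. Their optimal strategies need not be eventually constant \cite{BKSV}, and Guilmant, Luca, Mayr, Ouaknine and Worrell \cite{GLMOW} recently showed that they need not be ultimately periodic. Those are counterexamples to exact optimality in a different model. Here we obtain a criterion for a whole class of models, and a bound of sharp order on approximation by periodic policies. To our knowledge, neither was known for CBPs. For a single offspring law, oscillation in $\log i$ is a classical phenomenon; see \cite{AR} for the Martin boundary of a Galton--Watson process and \cite{ESS} for the probability of a unique winner. Lemma \ref{osc} uses the standard tools for such oscillations, namely the Koenigs function \cite{Mil} and Mellin transforms of harmonic sums \cite{FGD}.

Section 2 sets up the control problem. Section 3 treats optimal policies with a constant tail. Section 4 gives the example and the lower bounds. The proof of Theorem \ref{th41}, on which these bounds rest, is in Section 5.

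\section{The control problem and standing conditions}

The state space is $\mathbf Z_+$. The sets $A(i)$ are finite and nonempty, with $A(i)=\bar A$ for $i\ge m$. An action $a$ has the offspring generating function $G_a(v)=\sum_kp_k(a)v^k$, and the transition probabilities are
\[
p(j|i,a)=[v^j]\,G_a(v)^i,
\]
where $[v^j]$ extracts a coefficient. The iterates of $G$ are $G^{\circ1}=G$, $G^{\circ2}=G\circ G$, and so on. We write $F$ for the set of deterministic stationary policies and $\|\cdot\|$ for the supremum norm.

For a finite target set $B$, let $h_i^*$ be the infimum, over all history-dependent policies, of the probability of hitting $B$ from $i$. We use the following standard fact of negative dynamic programming \cite[Section 7.3]{Put}, whose continuous-time version is in \cite[Section 3]{LL}. The optimality equation
\begin{equation}\label{OE}
h_i^*=\min_{a\in A(i)}\sum_jp(j|i,a)h_j^*,\qquad i\notin B,
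\end{equation}
holds, and $f\in F$ attains $h_i^*$ for every $i$ if and only if $f(i)$ attains the minimum in (\ref{OE}) for every $i\notin B$. Such an $f$ is called optimal. Except in Theorem \ref{th32}, we take $B=\{0\}$ and write $ep_i^f$ and $ep_i^*$ for the hitting probabilities. Thus $\rho(a)$ is the smallest fixed point of $G_a$ in $[0,1]$.

\begin{defn}
A policy $f\in F$ has the \emph{constant tail} $a$ if $f(i)=a$ for all large $i$. We write $f\in F_N^{\rm per}$ if there is an integer $1\le p\le N$ with $f(i+p)=f(i)$ for all $i>N$. When all $ep_i^*$ are positive, we put
\[
\mathcal E(N)=\inf_{f\in F_N^{\rm per}}\ \sup_{i\ge1}\Big(\frac{ep_i^f}{ep_i^*}-1\Big).
\]
\end{defn}

In continuous time the corresponding error vanishes for $N\ge m$, by \cite{LL}.

\begin{as}\label{as}\leavevmode
\begin{description}
\item[(1)] $0<\rho_*<1$, and every $a\in\bar A$ has $p_1(a)>0$ and $p_0(a)+p_1(a)<1$.
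\item[(2)] $ep_j^*\ne\rho_*^j$ for at least one $j$.
\end{description}
\end{as}

Condition (2) says that the sizes below $m$ have some effect on the value. By (\ref{OE}), it holds whenever $\min_{a\in A(j)}G_a(\rho_*)\neq\rho_*$ for some $1\le j<m$.

For $a\in\bar A$ define
\[
\lambda_a=\frac{G_a(\rho_*)}{\rho_*},\qquad g_a(z)=\frac{G_a(\rho_*z)}{G_a(\rho_*)},\qquad \gamma_a=g_a'(1),\qquad P_aw(i)=\sum_jw(j)\,[z^j]g_a(z)^i .
\]
Then $\lambda_a\ge1$, with equality exactly on $A_*$. Strict convexity of $G_a$ gives $0<\gamma_a\le G_a'(\rho_*)<1$. Each $g_a$ is a probability generating function with radius of convergence greater than one. We call the controlled process $(Z_t)$ with offspring laws $g_a$ the \emph{conjugate process}. Put $w^f(i)=ep_i^f/\rho_*^i$ and $w^*(i)=ep_i^*/\rho_*^i$. Then $w^*(0)=1$, and (\ref{OE}) becomes
\begin{equation}\label{OEw}
w^*(i)=\min_{a\in\bar A}\lambda_a^i\,P_aw^*(i),\qquad i\ge m.
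\end{equation}
Assumption \ref{as}(2) means that $w^*$ is not constant.

\section{On the existence of an optimal policy with a constant tail}

We begin with three lemmas. The first says that a large subcritical population follows its conditional means, whatever the policy.

\begin{lem}\label{track}
Let $(Z_t)$ be a CBP with $Z_0\ge1$ and actions $(a_t)$, under any policy. Suppose that each offspring law has mean $\gamma_a\in(0,\bar\gamma]$, where $\bar\gamma<1$, and variance at most $\sigma\gamma_a$. Put $x_t=\gamma_{a_t}Z_t$ and $\tau=\min\{t:x_t\le R\}$. There are $R_0$ and $C_0$, depending only on $\bar\gamma$ and $\sigma$, such that the following holds for $R\ge R_0$. With probability at least $1-C_0R^{-1/3}$, we have $\tau<\infty$ and
\[
Z_t\ge R/2,\qquad \big|\log Z_t-\log(Z_0\gamma_{a_0}\cdots\gamma_{a_{t-1}})\big|\le C_0R^{-1/3}\qquad(1\le t\le\tau).
\]
\end{lem}

\begin{proof}
Call a step $t<\tau$ bad if $|Z_{t+1}/x_t-1|>x_t^{-1/3}$. By Chebyshev's inequality, this has conditional probability at most $\sigma x_t^{-1/3}$. If step $t$ is not bad and $R_0$ is large, then $x_{t+1}\le\frac12(1+\bar\gamma)x_t$. Hence the sum of $x_t^{-1/3}$ over $t<\tau$, up to and including the first bad step, is at most a constant times $R^{-1/3}$. This bounds both the probability of a bad step and, in its absence, the accumulated logarithmic error.
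\end{proof}

\begin{lem}\label{bounds}
Under Assumption \ref{as}(1), $w^*$ is bounded, and for all large $i$ the minimum in (\ref{OEw}) is attained only in $A_*$.
\end{lem}

\begin{proof}
If an action of $A_*$ is used until the size falls below $m$, then $\rho_*$ raised to the population size is a martingale up to that time. Hence $w^*\le\rho_*^{1-m}$.

Next run the conjugate process from $i\ge m$ under an optimal policy. By (\ref{OEw}), $w^*(Z_t)$ is a nonnegative supermartingale until $Z_t<m$. So $w^*(i)$ is at least the probability that the process enters $[0,m)$ at $0$. Apply Lemma \ref{track} with a large fixed $R\ge2m$. With probability at least $1/2$, the process reaches $[m,R/\min_a\gamma_a]$ before $[0,m)$. From there it jumps to $0$ with probability bounded away from zero, because every $g_a(0)$ is positive. Thus $\inf_{i\ge m}w^*(i)>0$, and $\lambda_a^iP_aw^*(i)\to\infty$ for $a\notin A_*$.
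\end{proof}

We shall twice use a consequence of the binomial series. If $\Phi$ is analytic at $0$, with $\Phi(0)>0$ and $\Phi'(0)\ne0$, then
\begin{equation}\label{poly}
\Phi(0)^{-s}\,[z^j]\Phi(z)^s\ \text{ is a polynomial in $s$ of degree exactly $j$.}
\end{equation}

\begin{lem}\label{osc}
Let $g$ and $\tilde g$ be probability generating functions with radii of convergence greater than one and means $\gamma,\tilde\gamma\in(0,1)$, and let $g'(0)>0$. Let $P$ and $\tilde P$ be their Galton--Watson transition operators. Suppose that $w:\mathbf Z_+\to\mathbb R$ is bounded and not constant, and that $w(i)=Pw(i)$ for all large $i$.
\begin{description}
\item[(i)] If $\tilde g$ is not an iterate of $g$, then $\tilde Pw(i)<w(i)$ for infinitely many $i$.
\item[(ii)] $w(i)$ has no limit as $i\to\infty$.
\end{description}
\end{lem}

\begin{proof}
The function $\nu=w-Pw$ has finite support, and $\nu(0)=0$. Since $P^tw\to w(0)$ pointwise, we have $w=w(0)+\sum_{t\ge0}P^t\nu$, with bounded partial sums. In particular $\nu\not\equiv0$. Define $\Lambda[\Phi]=\sum_j\nu(j)[z^j]\Phi(z)$, and let $g^{\circ0}(z)=z$. For each $k\ge0$,
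\begin{equation}\label{series}
\tilde Pw(i)-w(i)=\sum_{t\ge0}\Lambda\big[(\tilde g\circ g^{\circ t})^i-(g^{\circ(t+k)})^i\big]-\sum_{t<k}\Lambda\big[(g^{\circ t})^i\big].
\end{equation}
By Cauchy's estimates, each fixed term on the right is exponentially small in $i$.

By Koenigs' theorem \cite[Section 8]{Mil}, there is a function $Q(z)=1-z+O((1-z)^2)$, analytic near $1$ and real on the real axis, with $Q\circ g=\gamma Q$. This equation extends $Q$ to the unit disc, on which $g^{\circ t}\to1$ uniformly. Since $g^{\circ t}(0)<1$ and $g'>0$ on $[0,1]$, it also gives $Q(0)>0$ and $Q'(0)\ne0$. Fix a small closed disc $U$ about $0$ on which $Q\ne0$ and $|\arg Q|\le\pi/4$.

Let $e^{-\psi(\zeta)}$ be the local inverse of $Q$ at $1$, and put $e^{-\tilde\psi}=\tilde g(e^{-\psi})$. Thus $\psi(\zeta)=\zeta+O(\zeta^2)$ and $\tilde\psi(\zeta)=\tilde\gamma\zeta+O(\zeta^2)$. Assume that $\tilde g$ is not an iterate of $g$. If $\tilde\gamma$ is an integer power of $\gamma$, choose $k$ with $\tilde\gamma=\gamma^k$, and otherwise take $k=0$. Then $\tilde g\ne g^{\circ k}$, so
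\[
\tilde\psi(\zeta)-\psi(\gamma^k\zeta)=\beta\zeta^{r+1}+O(\zeta^{r+2}),\qquad\beta\ne0,
\]
where $r\ge1$ in the first case and $r=0$ in the second.

For $t\ge t_0$, with $t_0$ large, $i^r$ times the $t$-th term of the first sum in (\ref{series}) equals $\Lambda[K_i(i\gamma^tQ)]$, where
\[
K_i(x)=i^r\big(e^{-i\tilde\psi(x/i)}-e^{-i\psi(\gamma^kx/i)}\big)\ \longrightarrow\ K(x)=\begin{cases}e^{-\tilde\gamma x}-e^{-x},&r=0,\\ -\beta x^{r+1}e^{-\tilde\gamma x},&r\ge1,\end{cases}
\]
locally uniformly as $i\to\infty$. If $|\arg x|\le\pi/4$ and $|x|/i$ is small, then $i\tilde\psi(x/i)$ and $i\psi(\gamma^kx/i)$ have real parts at least $c|x|$. Hence $|K_i(x)|\le C|x|^{r+1}e^{-c|x|}$, and $K$ satisfies the same bound in this sector. So the terms with $i\gamma^t$ very small or very large are negligible, uniformly in $i$ and on $U$. We conclude that
\begin{equation}\label{asym}
i^r\big(\tilde Pw(i)-w(i)\big)=W(\log i)+o(1),\qquad W(s)=\Lambda\Big[\sum_{t\in\mathbf Z}K(e^s\gamma^tQ)\Big].
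\end{equation}

The function $W$ is real and continuous, with period $\ell=\log(1/\gamma)$. For $\omega\in(2\pi/\ell)\mathbf Z$,
\[
\int_0^\ell W(s)e^{\ii\omega s}\,ds=\Lambda\Big[\int_0^\infty K(xQ)x^{\ii\omega-1}dx\Big]=\hat K(\omega)\,\Lambda[Q^{-\ii\omega}],\qquad \hat K(\omega)=\int_0^\infty K(x)x^{\ii\omega-1}dx.
\]
The inner integral is evaluated by scaling for real $z\in U$, and then by analytic continuation. Since $\Lambda[1]=\nu(0)=0$, the mean of $W$ is zero. By (\ref{poly}), $\Lambda[Q^{-\ii\omega}]$ vanishes for only finitely many $\omega$.

If $r\ge1$, then $\hat K(\omega)=-\beta\,\Gamma(r+1+\ii\omega)\tilde\gamma^{-r-1-\ii\omega}$ never vanishes. If $r=0$, then $\hat K(\omega)=\Gamma(\ii\omega)(\tilde\gamma^{-\ii\omega}-1)$ for $\omega\ne0$. This cannot vanish at two consecutive frequencies, because $\tilde\gamma$ is not an integer power of $\gamma$. In both cases $W\not\equiv0$, so $W$ is negative on an interval. Now (\ref{asym}) gives (i).

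For (ii), take $\tilde g(z)=1-\tilde\gamma+\tilde\gamma z$, where $\tilde\gamma$ is not an integer power of $\gamma$. If $w$ had a limit, then $\tilde Pw(i)-w(i)$ would tend to zero. This contradicts (\ref{asym}) with $r=0$.
\end{proof}

\begin{thm}\label{th31}
Suppose that Assumption \ref{as} holds.
\begin{description}
\item[(i)] There is no constant $C$ such that $ep_i^*=C\rho_*^i$ for all large $i$.
\item[(ii)] If an optimal policy has the constant tail $a$, then $a\in A_*$, every $G_b$ with $b\in A_*$ is an iterate of $G_a$, and $ep_i^*/\rho_*^i$ has no limit.
\item[(iii)] If $A_*=\{a\}$, then every optimal policy has the constant tail $a$.
\end{description}
In particular, suppose that $G_b$ is not an iterate of $G_a$ for any distinct $a,b\in A_*$. Then an optimal policy with a constant tail exists if and only if $A_*$ is a singleton.
\end{thm}

\begin{proof}
(i) Otherwise $w^*-C$ has finite support and is not identically zero. By (\ref{poly}), $g_a(0)^{-i}(P_aw^*(i)-C)$ is a nonzero polynomial in $i$ for each $a\in A_*$. But Lemma \ref{bounds} and (\ref{OEw}) force one of these polynomials to vanish infinitely often.

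(ii) By Lemma \ref{bounds} and (\ref{OEw}), we have $a\in A_*$ and $w^*(i)=P_aw^*(i)\le P_bw^*(i)$ for all $b\in A_*$ and all large $i$. By Lemma \ref{osc}, $w^*$ has no limit and $g_b$ is an iterate of $g_a$. Conjugating by $z\mapsto\rho_*z$ gives the same relation between $G_b$ and $G_a$.

(iii) This follows from Lemma \ref{bounds}.
\end{proof}

The condition on iterates holds, for example, when the generating functions are distinct polynomials of the same degree. For subcritical laws all the $\rho(a)$ equal one, and the obstruction becomes generic.

\begin{thm}\label{th32}
Let $B$ be finite and nonempty, with $0\notin B$. Suppose that each law in $\bar A$ has finite support, mean less than one, and $p_1(a)>0$. If an optimal policy for the target $B$ has the constant tail $a$, then every $G_b$ with $b\in\bar A$ is an iterate of $G_a$.
\end{thm}

\begin{proof}
The function $h^*$ is $0$ at $0$ and $1$ on $B$, so it is not constant. Use (\ref{OE}) and Lemma \ref{osc}(i) with $w=h^*$, $g=G_a$ and $\tilde g=G_b$.
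\end{proof}

\section{Application to binary splitting}

Theorem \ref{th31} neither excludes periodic tails nor says how much a constant tail loses. We now settle both questions in an example.

\subsection{The model and its value function}

Fix a large integer $n$ and put $\rho=1/(4\cdot3^n+1)$. Let $m=2$, $A(1)=\{1\}$ and $\bar A=\{2,3\}$, with
\begin{equation}\label{model}
G_1(v)=v^2,\qquad G_a(v)=v+\frac{1-a^{-n}}{1-\rho}\,(v-\rho)(v-1),\quad a=2,3.
\end{equation}
A lone individual always splits. In a larger population each individual dies, persists or splits, and the two actions give the same ratio of deaths to splittings. In continuous time they would be one mechanism run at two speeds.

Here $\rho_*=\rho$, $A_*=\bar A$ and $\gamma_a=a^{-n}$. The conjugate laws are
\begin{equation}\label{conj}
g_a(z)=1+\gamma_a(z-1)+\tfrac14\gamma_3(1-\gamma_a)(z-1)^2 .
\end{equation}
All three coefficients of $g_a$ are positive, and its variance is $(1-\gamma_a)(\gamma_a+\gamma_3/2)$. Assumption \ref{as} holds, and Lemma \ref{track} applies to the conjugate process with absolute constants.

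Let $V^f(i)$ be the probability that the conjugate process, started at $i$, visits $1$ under $f$. In the original process, $\rho$ raised to the population size is a supermartingale, so $w^f\le1$. Moreover $w^f(i)=P_{f(i)}w^f(i)$ for $i\ge2$, and $w^f(1)=\rho w^f(2)$. The conjugate process reaches $\{0,1\}$ almost surely, so optional stopping gives
\begin{equation}\label{wV}
w^f(i)=1-\frac{1-\rho}{1-\rho V^f(2)}\,V^f(i).
\end{equation}
Write $V=V^{f^*}$, where $f^*$ is optimal. By (\ref{OEw}) and (\ref{wV}),
\begin{equation}\label{OEV}
V(0)=0,\qquad V(1)=1,\qquad V(i)=\max\{P_2V(i),P_3V(i)\}\quad(i\ge2).
\end{equation}
Hence $V\ge V^f$ for every $f$. Since $0<w^*(1)\le w^*\le1$, formula (\ref{wV}) gives
\begin{equation}\label{equiv}
\sup_{i\ge1}\Big(\frac{ep_i^f}{ep_i^*}-1\Big)\asymp\|w^f-w^*\|\asymp\|V-V^f\|,
\end{equation}
with constants depending only on $n$.

A step of the conjugate process divides a large population by about $2^n$ or $3^n$. To hit $1$, the controller should arrive at a generation whose expected size is near one. This suggests measuring the distance to the set
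\[
Y=\{2^{nl}3^{nk}:k,l\in\mathbf Z_+\}
\qquad\text{by}\qquad d_s(x)=\min_{y\in Y}|\log(x/y)-s| .
\]

\begin{thm}\label{th41}
For every sufficiently large $n$ there are real numbers $\mu_*,s_*$ and constants $\delta,C>0$ with the following properties.
\begin{description}
\item[(i)] $V(i)\le\mu_*+1/i-\frac16\min\{d_{s_*}(i),\delta\}^2$ for all $i\ge2^{n/4}$.
\item[(ii)] If $q$ is a sufficiently large denominator of a continued fraction convergent of $\log3/\log2$, then $V(i)\ge\mu_*-Cq^{-2}$ for all $i\ge4^{nq}$.
\end{description}
In particular, $V(i)\to\mu_*$ as $i\to\infty$.
\end{thm}

The proof is given in Section 5.

\subsection{Lower bounds for finite reductions}

In this subsection $n$ is fixed and sufficiently large, and all constants may depend on it.

\begin{thm}\label{th42}
For the model (\ref{model}) there are $c,C>0$ such that:
\begin{description}
\item[(i)] $\mathcal E(N)\ge c/(\log N)^2$ for all $N\ge2$;
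\item[(ii)] for infinitely many $M$, some $f_M\in F$ with $f_M(i)=3$ for all $i>M$ satisfies $ep_i^{f_M}/ep_i^*\le1+C/(\log M)^2$ for all $i$.
\end{description}
Thus no optimal policy is ultimately periodic, and $\mathcal E(N)\le\epsilon$ requires $N\ge\exp\sqrt{c/\epsilon}$.
\end{thm}

\begin{proof}
By (\ref{equiv}), it suffices to estimate $\|V-V^f\|$.

(i) The classes $F_N^{\rm per}$ increase with $N$, so we may assume that $N$ is large. Let $f\in F_N^{\rm per}$ have period $p$, and put $T=4\log N$. The interval $[T-1,T+2]$ contains $O(\log N)$ of the points $s_*+\log y$ with $y\in Y$, since each exponent $k$ contributes at most one. So if $\eta=c_1/\log N$ with $c_1$ small, the set
\[
\Omega=\{s\in[T,T+1]:d_{s_*}(e^s)\ge2\eta\}
\]
has Lebesgue measure at least $1/2$.

Start the conjugate process at a large multiple $i$ of $p$, so that $a_0$ does not depend on $i$. Use Lemma \ref{track} with $R=N^3$. We have $|g_a(e^{\ii\theta})|^2\le1-2g_a(0)g_a'(0)(1-\cos\theta)$. By Fourier inversion, given $Z_t=j\ge N^3$, the law of $Z_{t+1}$ modulo $p$ differs from the uniform law in total variation by at most
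\[
Ne^{-c_2j/N^2}\le j^{-1/3}\le x_t^{-1/3}.
\]
Couple these residues, step by step, with independent uniform residues. In the proof of Lemma \ref{track}, count a failed coupling as a bad step as well. We obtain random actions $a_0'=a_0,a_1',a_2',\dots$, whose joint law does not depend on $i$, with the following property. With probability $1-O(1/N)$, the conclusion of Lemma \ref{track} holds and $a_t=a_t'$ for all $t\le\tau$.

Let $\Sigma_t=\sum_{t'<t}\log(1/\gamma_{a'_{t'}})$. Its increments lie in $(1,\ell]$, where $\ell=n\log3$. So $\bigcup_t(\Omega+\Sigma_t)$ always has lower density at least $1/(2\ell)$ in $\mathbb R_+$. By Fubini's theorem and Fatou's lemma, there are arbitrarily large $s$ with
\[
\Prob(s-\Sigma_t\in\Omega\text{ for some }t)\ge1/(3\ell).
\]
For such an $s$, let $i$ be the multiple of $p$ nearest to $e^s$. On the event of the previous paragraph, $|\log Z_t-(s-\Sigma_t)|\le\eta$ for all $t\le\tau$. On that event we also have $s-\Sigma_\tau<T$, because $Z_\tau\le3^nN^3$. Hence, with probability at least $1/(4\ell)$, the event occurs and $d_{s_*}(Z_t)\ge\eta$ for some $t\le\tau$.

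Stop at the first such $t$, at $\tau$, or on reaching $\{0,1\}$, whichever comes first. Then $V^f\le V$ and Theorem \ref{th41}(i) give
\[
V^f(i)\le\mu_*+O(1/N)-\frac{\eta^2}{24\ell}.
\]
This holds for arbitrarily large $i$, while $V(i)\to\mu_*$. So (i) follows.

(ii) Let $q$ be as in Theorem \ref{th41}(ii), and put $M=16^{nq}$. Then $|V(i)-\mu_*|=O(q^{-2})$ for $i\ge M^{1/2}$. Let $f_M$ agree with $f^*$ up to $M$ and use action $3$ above $M$.

From $i\le M^{3/4}$, the supermartingale $Z_t$ exceeds $M$ with probability at most $M^{-1/4}$. Hence $V^{f_M}(i)\ge V(i)-M^{-1/4}$. For $i>M^{3/4}$, use Lemma \ref{track} with $R=\gamma_3M^{3/4}$. The process reaches $[M^{1/2},M^{3/4}]$ with probability $1-O(M^{-1/4})$, so $V^{f_M}(i)\ge\mu_*-O(q^{-2})$. Therefore $\|V-V^{f_M}\|=O(q^{-2})=O((\log M)^{-2})$.
\end{proof}

Breaking the tie between the two actions restores a constant tail, but the tail may start very late.

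\begin{thm}\label{th43}
There are $c>0$ and arbitrarily large integers $M$ with the following property. Replace $G_2$ in (\ref{model}) by $(1-M^{-2})G_2+M^{-2}$. The new model has rational data of bit length $O(\log M)$ and has $A_*=\{3\}$, but each of its optimal policies uses action $2$ at some size at least $M^c$.
\end{thm}

\begin{proof}
Take $M$ from Theorem \ref{th42}(ii), and mark the new model with tildes. Since $\tilde G_2(v)>v$ on $[0,\rho]$, it has $\rho_*=\rho$ and $A_*=\{3\}$. We claim that
\begin{equation}\label{pert}
\|\tilde w^f-w^f\|=O(1/M)\qquad\text{whenever $f(i)=3$ for all $i>M$.}
\end{equation}
The martingale argument in Lemma \ref{bounds} gives $\tilde w^f\le\rho^{-M}$. So $\Theta=\tilde w^f-w^f$ is bounded, and $\Theta(0)=0$. With $\mathcal K(i,j)=p(j|i,f(i))\rho^{j-i}$, we have
\[
\Theta=\mathcal K\Theta+(\tilde{\mathcal K}-\mathcal K)\tilde w^f,\qquad \sum_j\mathcal K(i,j)\,j\le i/2 .
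\]
Row $i$ of $\tilde{\mathcal K}-\mathcal K$ vanishes if $i>M$. Otherwise its $\ell^1$ norm is at most $(1+2M^{-2}/\rho)^i-1\le CM^{-2}i$. Iterating the identity gives $|\Theta(i)|\le2CM^{-2}i\,\|\tilde w^f\|$. Since $\Theta(i)=P_3\Theta(i)$ for $i>M$, optional stopping gives
\[
\|\Theta\|=\max_{i\le M}|\Theta(i)|\le2CM^{-1}(1+\|\Theta\|),
\]
which proves (\ref{pert}).

Now let $f$ be optimal for the new model, with $f(i)=3$ for all $i>N$, where $2\le N\le M$. Then $\tilde w^f\le\tilde w^{f_M}$. Applying (\ref{pert}) to both policies, we get $\|w^f-w^*\|=O((\log M)^{-2})$. By Theorem \ref{th42}(i) and (\ref{equiv}), $\log N$ is at least a positive constant times $\log M$.
\end{proof}

\begin{rem}
(i) The exception for iterates in Theorem \ref{th31} cannot be removed. In (\ref{model}), replace $G_3$ by $G_2\circ G_2$; formula (\ref{wV}) remains valid. If $f$ uses action $2$ at every size $i\ge2$, then $P_2V^f\le V^f$ everywhere, and so $P_2^2V^f\le V^f$. Hence $V^f$ is maximal and $f$ is optimal.

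(ii) Theorem \ref{th42} concerns relative error. If $g_2$ and $g_3$ are taken as the offspring laws and a lone individual lives forever, the extinction probability is $1-V^f$. In that model the same bounds hold for the absolute error.

(iii) These bounds restrict the form of optimal and nearly optimal stationary policies. They are not lower bounds on the running time of arbitrary algorithms.
\end{rem}

\section{Appendix}

This section proves Theorem \ref{th41}. We show by induction on $l$ that $V$ has a strictly concave peak near $2^{nl}$, and that a quadratic upper bound holds elsewhere.

Let $\varphi(x)=xe^{-x}$ and $\kappa_0=1/(2e)=0.1839\ldots$, and fix a small absolute constant $\varepsilon>0$. The function $\varphi(e^u)$ is unimodal and equals $e^{-1}-\kappa_0u^2+O(u^3)$. So we can choose $\delta\in(0,\varepsilon]$ such that
\begin{equation}\label{delta}
\begin{aligned}
&\varphi(e^u)\le e^{-1}-0.17\min\{|u|,\delta\}^2&&(u\in\mathbb R),\\
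&|e\varphi''(e^u)+1|\le\varepsilon/4&&(|u|\le3\delta).
\end{aligned}
\end{equation}
Then let $n$ be large. In parts A--D, the constants in $O(\cdot)$ are absolute, and $o(1)$ tends to zero as $n\to\infty$, uniformly in the states and in the indices $l$ and $L$.

\medskip
\noindent{\bf A. Preliminary estimates.}
Distinct $y,y'\in Y$ are $n$-th powers of distinct integers, so
\begin{equation}\label{sep}
|\log(y'/y)|\ge n\log(1+y^{-1/n})\ge y^{-1/n}.
\end{equation}

Given $i$ and $a$, let $S=S_i$ be the next generation of the conjugate process. Put $x=\gamma_ai$ and $\mathcal G=\{|S/x-1|\le x^{-1/3}\}$. The summands of $S$ lie in $[0,2]$, so Chernoff's bound gives
\begin{equation}\label{chern}
\Prob(\mathcal G^c)\le2\exp(-x^{1/3}/6)\qquad(x\ge1).
\end{equation}
Put $\sigma_2=1$ and $\sigma_3=3/2$. For $x\ge2^{n-1}$ and $|u|\le1$,
\begin{equation}\label{mom}
\E\big[(u+\log(S/x))^2;\mathcal G\big]=u^2+\frac{\sigma_a+O(|u|)+o(1)}{x}.
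\end{equation}
Indeed, $X=S/x-1$ has mean zero and variance $(\sigma_a+o(1))/x$. On $\mathcal G$ we have $\log(S/x)=X+O(X^2)$. The event $\mathcal G^c$ is negligible by (\ref{chern}), since $|X|\le2\cdot3^n\le x^2$.

Write $\Delta^2V(j)=V(j+1)-2V(j)+V(j-1)$. Let $\xi$ and $\xi'$ be two further independent variables with generating function $g_2$. Telescoping gives
\begin{equation}\label{second}
\Delta^2P_2V(i)=\E\sum_{k=1}^{\xi}\sum_{k'=1}^{\xi'}\Delta^2V(S_{i-1}+k+k'-1)=\gamma_2^2\,\E\,\Delta^2V(S_{i-1}+\chi),
\end{equation}
where $\chi\in\{1,2,3\}$ is independent of $S_{i-1}$ and $\Prob(\chi=1)=1-o(1)$.

Finally, for all $i\ge2$ we have the rough bounds
\begin{equation}\label{rough}
\begin{aligned}
P_aV(i)&\le e^{-1}-0.17\min\{d_0(\gamma_ai),\delta\}^2+o(1),\\
P_3V(i)&\le 2/(3e)+o(1)\qquad\text{if }\gamma_3i\le2 .
\end{aligned}
\end{equation}
To prove them, use $a$ first and $f^*$ afterwards, with action $2$ at size $1$. Then $P_aV(i)$ is the probability of visiting $1$. Apply Lemma \ref{track} with $R=2^{n/2}$. With probability $1-o(1)$, there is no visit up to time $\tau$, and $|\log x_\tau|\ge d_0(\gamma_ai)-o(1)$. A visit after time $\tau+1$ has probability at most $\E Z_{\tau+2}\le\gamma_2R=o(1)$.

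Given $Z_\tau=j$ and $a_\tau=b$, a visit at time $\tau+1$ has probability $jg_b'(0)g_b(0)^{j-1}$. By (\ref{conj}), this is at most $\varphi(x_\tau)+o(1)$ if $b=2$, and at most $\frac12x_\tau e^{-3x_\tau/4}+o(1)\le2/(3e)+o(1)$ if $b=3$. The first bound now follows from (\ref{delta}). For the second, note that $\tau=0$ when $a=3$ and $\gamma_3i\le2$.

\medskip
\noindent{\bf B. The induction hypothesis.}
Put $y_l=2^{nl}$, $r_1=2\delta$, and $r_l=y_l^{-1/8}$ for $l\ge2$. We construct integers $i_1,i_2,\dots$, and write
\[
\mu_l=V(i_l),\qquad s_l=\log(i_l/y_l),\qquad J_l=\{j:|\log(j/i_l)|\le r_l\}.
\]
The hypothesis at stage $L$ has two parts.
\begin{description}
\item[(H1)] For $l\le L$, we have $V(i_l\pm1)\le\mu_l$, and $|ey_l^2\Delta^2V(j)+1|\le(1-2^{-l})\varepsilon$ on $J_l$.
\item[(H2)] For $l<L$, we have $|y_l(\mu_l-\mu_{l+1})-\kappa_0|\le C_1\varepsilon$ and $y_l(s_{l+1}-s_l)^2\le C_1\varepsilon$.
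\end{description}
Here $C_1$ is an absolute constant obtained in part D.

For $L=1$, let $i=xy_1$ with $x\in[1/2,2]$. Under action $2$, the laws of $S_i$ and $S_{i-1}$ are within $o(1)$ in total variation of the Poisson law with mean $x$. Also $V(j)\le\gamma_2j$ for $j\ge2$. With (\ref{second}), this gives
\[
P_2V(i)=\varphi(x)+o(1),\qquad y_1^2\Delta^2P_2V(i)=(x-2)e^{-x}+o(1)=\varphi''(x)+o(1).
\]
Since $P_3V(i)\le\gamma_3i=o(1)$, we have $V=P_2V$ on $[y_1/2,2y_1]$. Let $i_1$ maximize $V$ there. Then $s_1=o(1)$ and $\mu_1=e^{-1}+o(1)$, and (H1) follows from (\ref{delta}).

Now assume the hypothesis at stage $L$. Summing (H2) gives $s_l=o(1)$ and $\mu_l=e^{-1}+o(1)$ for $l\le L$, as well as
\begin{equation}\label{sums}
\mu_l-\mu_L=(\kappa_0+O(\varepsilon))/y_l,\qquad(s_l-s_L)^2=O(\varepsilon/y_l)\qquad(l<L).
\end{equation}
By (H1), both first differences of $V$ at $i_l$ are $O(y_l^{-2})$. Summing the second differences and using $|j-i_l|=O(\varepsilon y_l)$, we get
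\begin{equation}\label{peak}
V(j)=\mu_l-(\kappa_0+O(\varepsilon))\log^2(j/i_l)+O(\varepsilon/y_l),\qquad j\in J_l,\ l\le L.
\end{equation}
The constants in (\ref{peak}) come only from (H1) and $|s_l|\le\varepsilon$, so they do not depend on $C_1$.

\medskip
\noindent{\bf C. An upper bound at stage $L$.}
Write $d=d_{s_L}$, $D=\min\{d,\delta\}^2$ and $\kappa(j)=\frac16(1+j^{-1/40})$. We claim that for all $i\ge2^{n/4}$,
\begin{equation}\label{env}
V(i)\le H(i):=\mu_L+\frac1{y_L}-\kappa(i)D(i)+\frac{1}{5i}\,\mathbf 1\{i\in J_1\cup\dots\cup J_{L-1}\}.
\end{equation}
In this range $\kappa(i)=1/6+o(1)$.

First let $i\in J_l$ with $l\le L$, and put $u=\log(i/i_l)$. By (\ref{sums}),
\[
\kappa(i)D(i)\le0.17(u+s_l-s_L)^2\le0.18u^2+O(\varepsilon/y_l).
\]
Since $0.18<\kappa_0<1/5$ and $i=(1+O(\varepsilon))y_l$, the bound (\ref{env}) follows from (\ref{sums}) and (\ref{peak}).

For $i\notin J_1\cup\dots\cup J_L$ we use induction on $i$. By (\ref{OEV}), it suffices to show that $P_aV(i)\le H(i)$ for each $a$. Let $x=\gamma_ai$, and write $x=ye^{s_L+u}$ with $y\in Y$ and $|u|=d(x)$. Since $y/\gamma_a\in Y$, we have $d(i)\le|u|$.

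\emph{Case 1: $|u|\ge\delta$.} The first bound in (\ref{rough}) suffices, because $s_L=o(1)$, $\mu_L=e^{-1}+o(1)$ and $0.17>1/6$.

\emph{Case 2: $|u|<\delta$ and $y=1$.} If $a=2$, then $i\in J_1$, which is excluded. If $a=3$, the second bound in (\ref{rough}) suffices.

In the remaining cases $|u|<\delta$ and $y\ge2^n$, so $x\ge2^{n-1}$. On $\mathcal G$ we have $2^{n/4}\le S<i$, and the induction on $i$ gives
\begin{equation}\label{step}
P_aV(i)\le\E[H(S);\mathcal G]+\Prob(\mathcal G^c).
\end{equation}
Here $\Prob(\mathcal G^c)=o(1/x)$, and the indicator term of $H(S)$ contributes at most $(1/5+o(1))/x$.

\emph{Case 3: $|u|\ge x^{-3/10}$.} On $\mathcal G$ we have $|\log(S/x)|\le2x^{-1/3}$, so $D(S)\ge(1-2x^{-1/30})^2u^2$. Using also $i\ge2^nx$, we get
\[
\kappa(S)D(S)\ge\tfrac16\big(1+\tfrac12x^{-1/40}\big)u^2,\qquad \kappa(i)D(i)\le\tfrac16\big(1+\tfrac14x^{-1/40}\big)u^2 .
\]
The difference is at least $x^{-5/8}/24$, which absorbs the terms of order $1/x$ in (\ref{step}).

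\emph{Case 4: $|u|<x^{-3/10}$.} By (\ref{sep}), on $\mathcal G$ the same $y$ attains $d(S)$, and $D(S)=(u+\log(S/x))^2$. Since $\kappa(S)\ge\kappa(i)\ge1/6$, (\ref{mom}) gives
\[
\E[\kappa(S)D(S);\mathcal G]\ge\kappa(i)D(i)+\frac{\sigma_a+o(1)}{6x}.
\]
For $a=3$ this suffices, because $\sigma_3/6=1/4>1/5$.

For $a=2$ it suffices to show that the indicator term vanishes on $\mathcal G$. Suppose that $S\in J_l$ for some $l<L$. Then $|\log(y/y_l)|\le2r_l<y_l^{-1/n}$, so $y=y_l$ by (\ref{sep}). Since $y_{l+1}\le y_l^2$, it follows that
\[
|\log(i/i_{l+1})|\le|u|+|s_L-s_{l+1}|=O(y_{l+1}^{-3/20})\le r_{l+1}.
\]
Thus $i\in J_{l+1}$, which is excluded. This proves (\ref{env}).

\medskip
\noindent{\bf D. From stage $L$ to stage $L+1$.}
Let $I$ be the set of $i$ for which $u=\log(\gamma_2i/i_L)$ satisfies $|u|\le3r_{L+1}$. For $i\in I$ and action $2$, we have $|\log(S/i_L)|\le r_L/2$ on $\mathcal G$. So (\ref{chern}), (\ref{mom}) and (\ref{peak}) give
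\begin{equation}\label{P2}
P_2V(i)=\mu_L-(\kappa_0+O(\varepsilon))\big(u^2+1/y_L\big),
\end{equation}
with a constant that does not depend on $C_1$. In particular, $P_2V(i)\ge\mu_L-O(y_{L+1}^{-1/4})$.

For action $3$, the mean of the next generation is $x=e^{u+s_L}3^{-n}y_{L+1}\ge\frac12(4/3)^{nL}$. Since $y_{L+1}\notin3^nY$, (\ref{sep}) gives $d(x)\ge n2^{-L-2}-|u|$. Hence, on $\mathcal G$, we have $S\ge2^{n/4}$ and $d(S)\ge2^{-L}$. By (\ref{chern}) and (\ref{env}),
\[
P_3V(i)\le\mu_L+1/y_L-\tfrac16\,4^{-L}\delta^2+O(1/x)\le\mu_L-\tfrac17\,4^{-L}\delta^2<P_2V(i).
\]
Therefore $V=P_2V$ on $I$.

Let $i_{L+1}$ maximize $V$ on $I$; its value of $u$ is $s_{L+1}-s_L$. In (\ref{P2}), compare it with $i=2^ni_L$, for which $u=0$. This gives
\[
(s_{L+1}-s_L)^2=O(\varepsilon/y_L),\qquad \mu_L-\mu_{L+1}=(\kappa_0+O(\varepsilon))/y_L .
\]
These estimates fix $C_1$ and prove (H2) for $l=L$. They also show that $j\pm1\in I$ for every $j\in J_{L+1}$, so $V(i_{L+1}\pm1)\le\mu_{L+1}$.

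For $j\in J_{L+1}$, (\ref{second}) now gives
\[
y_{L+1}^2\Delta^2V(j)=\E\big[y_L^2\Delta^2V(S_{j-1}+\chi)\big].
\]
On the event $\mathcal G$ for $S_{j-1}$ we have $S_{j-1}+\chi\in J_L$, and everywhere $|\Delta^2V|\le2$. So the error in (H1) increases by at most $O(y_L^2)\Prob(\mathcal G^c)\le2^{-L-1}\varepsilon$. This proves (H1) at stage $L+1$ and completes the induction.

\medskip
\noindent{\bf E. Proof of Theorem \ref{th41}.}
By (H2), $s_l$ converges to some $s_*$ and $\mu_l$ decreases to some $\mu_*$. Letting $L\to\infty$ in (\ref{env}) proves (i).

For (ii), fix $n$ and allow constants to depend on it. Put $\alpha=\log3/\log2$, and let $l$ be the least index with $y_l\ge q^6$. Since $q$ is the denominator of a convergent, every real number is within $2/q$ of $k\alpha+k'$ for some integers $0\le k<q$ and $k'$. Apply this to $\log(i/i_l)/(n\log2)$. For $i\ge4^{nq}$ this number is at least $2q-O(\log q)$, so $k'\ge0$ when $q$ is large. Thus
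\[
\big|\log\big(i\gamma_3^k\gamma_2^{k'}/i_l\big)\big|=O(1/q).
\]
Use action $3$ for $k$ steps and then action $2$ for $k'$ steps, and apply Lemma \ref{track} with $R=i_l/2$. With probability $1-O(q^{-2})$, we have $\tau\ge k+k'$ and $|\log(Z_{k+k'}/i_l)|=O(1/q)$. Since $r_l\asymp q^{-3/4}$, this places $Z_{k+k'}$ in $J_l$.

We have $V\ge P_aV$ at every state for both actions. So (\ref{peak}) gives
\[
V(i)\ge\E V(Z_{k+k'})\ge\mu_l-O(q^{-2})\ge\mu_*-O(q^{-2}),
\]
which is (ii). Since $\alpha$ is irrational, $q$ can be arbitrarily large. Together with (i), this gives $V(i)\to\mu_*$. \qed

\end{document}
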